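\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\PDR}{\textup{(P-PDR$_\nu$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Exact Semidefinite Reformulations of Fully Adjustable Two-Stage Robust Linear Programs with Polynomial Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
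Woolnough, Jeyakumar and Li showed that a two-stage robust linear program over one ellipsoid has an exact semidefinite program (SDP) reformulation once its decision rule is restricted to be quadratic. In this paper we remove the restriction on the rule and allow several ellipsoids. Their SDP is the first level of a hierarchy of SDPs with polynomial decision rules. We prove that a finite level solves the unrestricted problem exactly whenever that problem has a solution, with no strict feasibility or complete recourse assumption. This holds for one ellipsoid, for any two, and for generic intersections of any number, and we characterize the intersections for which it holds. For right-hand side uncertainty, one level describes the entire first-stage feasible set. For a single ellipsoid we determine the exact worst-case loss at every level, and we bound the level of exactness by a polynomial in the dimension and an inverse separation parameter. We apply the results to lot-sizing with uncertain demand.
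\end{abstract}

\begin{keyword}
Adjustable robust optimization \sep semidefinite programs \sep polynomial decision rules \sep intersections of ellipsoids \sep finite convergence
\end{keyword}
\end{frontmatter}

\section{Introduction}

We study the fixed-recourse two-stage Adjustable Robust Optimization (ARO) problem
\[
(P_0)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad A(z)x+By(z)\le d(z)\quad\forall z\in\ZZ,
\]
whose uncertainty set is an intersection of ellipsoids,
\[
\ZZ=\{z\in\R^l: g_j(z)\ge0,\ j=1,\dots,J\},\quad g_j(z)=r_j^2-(z-z^j)^TE_j(z-z^j).
\]
Here $x\in\R^n$ is the first-stage decision, and the second-stage decision rule $y:\ZZ\to\R^k$ is an arbitrary mapping. The data $A(z)\in\R^{m\times n}$ and $d(z)=d_0+Dz\in\R^m$ are affine in $z$, and $B\in\R^{m\times k}$ is constant. The matrices $E_j$ are positive definite, and we assume throughout that all $g_j$ are positive at some common point.

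Problem $(P_0)$ is NP-hard already for one ellipsoid \cite{Minoux}, so $y(\cdot)$ is usually restricted to be affine \cite{BGGN} or quadratic \cite{BEN}. Woolnough, Jeyakumar and Li \cite[Theorem 2.3]{WJL} proved that, for $J=1$, the problem with a Quadratic Decision Rule (QDR) is equivalent to a semidefinite program (SDP). They proposed intersections of ellipsoids for further study. Their reformulation is exact for the restricted problem, whose value can exceed that of $(P_0)$. The same is true of its recent extension to convex first-stage problems \cite{DCJL}. For more general uncertainty sets, copositive reformulations and conservative SDP approximations are given in \cite{XB,XH}.

Less is known about rules that lose nothing. Lecl\`ere \cite{Leclere} showed that, on an ellipsoid of dimension at least two, affine rules are exact for all right-hand sides only when the cone over the dual recourse polyhedron is simplicial. Fourier--Motzkin elimination gives an exact static reformulation of $(P_0)$, in general of exponential size, and optimal piecewise affine rules \cite{ZHS}. Bertsimas, Iancu and Parrilo \cite{BIP} introduced a hierarchy of SDPs that compute polynomial rules, and found it near-optimal in experiments. To our knowledge, it was not known whether this hierarchy becomes exact under ellipsoidal uncertainty, or even whether an optimal polynomial rule exists. Uniform approximation does not settle the question, because at an optimal $x$ some constraints are typically tight under every feasible rule.

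Our contributions are as follows.
\begin{itemize}
\item[(i)] For every intersection of ellipsoids, we show that the hierarchy captures exactly those $x$ that admit a differentiable rule. If the normal cones of $\ZZ$ are simplicial, it captures \emph{every} feasible $x$, so a finite level solves $(P_0)$ itself whenever a solution exists. This condition is also necessary. It always holds for $J\le2$, and it holds generically for every $J$. If in addition $A$ is constant, one level is an exact reformulation of $(P_0)$ for all $c$, $A$ and $d_0$.

The proof passes from certificates at finitely many points to a global certificate, an idea we take from the work of Scheiderer, Marshall and Nie on polynomial optimization \cite{Scheiderer,Marshall,Nie}. There the polynomial is given and nondegeneracy is assumed. Here we construct a rule whose slacks are nondegenerate, for arbitrary data.

\item[(ii)] For one ellipsoid, we show that level $\nu$ is no more conservative than enlarging the radius by the factor $1/\rho_\nu$, where $\rho_\nu$ is the largest zero of a Gegenbauer polynomial. No smaller factor is valid. For the SDP of \cite{WJL} the factor is $\sqrt l$. We also show that a feasible $x$ is captured by level $(2l/\delta)^{O(1)}$, where $\delta$ separates the facet normals of an associated polyhedron. These proofs use the polynomial kernel method of Fang and Fawzi \cite{FF}.
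\end{itemize}

Section 2 contains the exact reformulations. Section 3 gives the quantitative results for one ellipsoid. Section 4 treats adjustable variables in the objective and the lot-sizing problem, and Section 5 concludes.

\section{Polynomial Decision Rules \& Exact SDP Reformulations}

We first fix notation. The norm on $\R^l$ is Euclidean, $\mathbf 1$ is the all-ones vector, and SOS means a sum of squares in $\R[z]$. For $\nu\ge1$ let
\[
\MM_\nu=\Big\{\sigma_0+\sum_{j=1}^J\sigma_jg_j:\ \sigma_0,\dots,\sigma_J\text{ SOS},\ \deg\sigma_0\le2\nu,\ \deg(\sigma_jg_j)\le2\nu\Big\}.
\]
The set $\MM=\bigcup_\nu\MM_\nu$ is closed under addition and under multiplication by SOS polynomials. Its members are nonnegative on $\ZZ$.

For $p\in\ZZ$, let $N(p)$ be the convex cone generated by the gradients $\nabla g_j(p)$ with $g_j(p)=0$. By the Karush--Kuhn--Tucker theorem,
\begin{equation}\label{eq:kkt}
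N(p)=\{\gamma\in\R^l:\gamma^T(z-p)\ge0\ \ \forall z\in\ZZ\}.
\end{equation}
This cone is pointed, since $\ZZ$ has interior points. For a given $x$, we write the slack vector as
\[
s(z,y)=d(z)-A(z)x-By .
\]

\medskip
\noindent\textbf{PDRs and SDP Certificates}. A Polynomial Decision Rule (PDR) is a mapping $y\in\R[z]^k$. Following \cite{BIP}, we associate with $(P_0)$ the programs
\[
\PDR\qquad \min_{x,\ \deg y\le2\nu}\ c^Tx\quad\text{s.t.}\quad s_i(z,y(z))\in\MM_\nu,\quad i=1,\dots,m.
\]
When the SOS polynomials are written with Gram matrices, \PDR{} is an SDP with $m(J+1)$ blocks of order at most $\binom{l+\nu}{l}$. For $\nu=J=1$ and $g_1=r^2-\|z\|^2$, it is the program (P-QDR) of \cite{WJL} with any parameter $\theta\in(0,1)$.

Let $\FF$ and $\FF_\nu$ be the sets of feasible first-stage decisions of $(P_0)$ and \PDR. Then $\FF_1\subseteq\FF_2\subseteq\dots\subseteq\FF$. The role of the $\mathcal S$-lemma in \cite{WJL} will be played by the following case of Putinar's theorem \cite{Putinar}, which applies because $\{g_1\ge0\}$ is compact.

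\begin{lemma}[\textbf{Putinar}]\label{lem:put}
Every polynomial that is strictly positive on $\ZZ$ belongs to $\MM$.
\end{lemma}

For a given $x$, define the polyhedra
\[
\Omega=\{(z,y)\in\R^l\times\R^k:s(z,y)\ge0\},\qquad \Pi(x)=\{z:\exists y,\ (z,y)\in\Omega\}.
\]
Thus $x\in\FF$ if and only if $\ZZ\subseteq\Pi(x)$.

\begin{definition}[\textbf{Contact Points and Local Affine Rules}]
Let $x\in\FF$. A \emph{contact point} is a point of $\ZZ$ on the boundary of $\Pi(x)$. A \emph{local affine rule} at $p\in\ZZ$ is an affine mapping $y^p$ with $s(z,y^p(z))\ge0$ for all $z\in\ZZ$ near $p$.
\end{definition}

The set $T$ of contact points is finite. Indeed, the $g_j$ are strictly concave, so the midpoint of two distinct points of $\ZZ$ is interior to $\ZZ$. Hence each facet of $\Pi(x)$ meets $\ZZ$ at most once.

\begin{proposition}[\textbf{Equivalent Semidefinite Constraints}]\label{prop:main}
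For $x\in\FF$, the following statements are equivalent:
\begin{itemize}
\item[\rm(I)] $x\in\FF_\nu$ for some $\nu$;
\item[\rm(II)] $x$ admits a feasible rule that is differentiable on $\ZZ$;
\item[\rm(III)] there is a local affine rule at every contact point.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{[(I) $\Rightarrow$ (II)]} The rule provided by \PDR{} is feasible and polynomial.

\textbf{[(II) $\Rightarrow$ (III)]} Let $y^p$ be the linearization of the rule at $p$. A slack that is positive at $p$ has a linearization that is positive near $p$. A slack that vanishes at $p$ is minimized there over the convex set $\ZZ$, so its linearization is nonnegative on $\ZZ$.

\textbf{[(III) $\Rightarrow$ (I)]} We proceed in four steps.

\emph{Step 1: removing implicit equalities.} The affine hull of $\Omega$ projects onto $\R^l$. It therefore has the form $\{(z,y_0(z)+Yy')\}$, with $y_0$ affine, $Y$ injective and $z,y'$ free. The graph of a local affine rule lies in this hull, because every neighbourhood of a point of $\ZZ$ contains an open subset of $\ZZ$. Substitute $y=y_0(z)+Yy'$ and delete the rows that become identically zero. This preserves $\Pi(x)$ and (III), and (I) for the new system implies (I) for the old one. So we may assume that
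\[
s^\circ:=s(z^\circ,y^\circ)>0\quad\text{for some }(z^\circ,y^\circ)\in\R^l\times\R^k.
\]
Every $z\in\ZZ\setminus T$ is interior to $\Pi(x)$, so $z=tz^\circ+(1-t)z'$ for some $z'\in\Pi(x)$ and $t\in(0,1)$. Consequently,
\begin{equation}\label{eq:strict}
\text{for each }z\in\ZZ\setminus T\text{ there is a }y\text{ with }s(z,y)>0.
\end{equation}

Let $v(z)$ be a positive multiple of the Kronecker product $\bigotimes_{p\in T}(z-p)$, where the empty product is $1$. We choose the multiple so that $\omega=\|v\|^2<1$ on $\ZZ$. The SOS polynomial $\omega$ is a multiple of $\prod_{p\in T}\|z-p\|^2$. Let $\mm_p$ be the ideal of polynomials vanishing at $p$.

\emph{Step 2: a quadratic rule at each contact point.} For $p\in T$ put $\ell_i^p(z)=s_i(z,y^p(z))$. For $\tau>0$ define
\[
\hat y^p(z)=y^p(z)+\tau\|z-p\|^2\big(y^\circ-y^p(z^\circ)\big).
\]
The slacks of this rule are
\[
f_i^p(z)=\ell_i^p(z)+\tau\|z-p\|^2\big(s_i^\circ-\ell_i^p(z^\circ)\big).
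\]
We claim that, for suitable $\tau,\varepsilon>0$ and all $i,p$,
\begin{equation}\label{eq:local}
f_i^p-\varepsilon\omega\equiv\sigma_i^p\pmod{\mm_p^4}\quad\text{for some }\sigma_i^p\in\MM.
\end{equation}
If $\ell_i^p(p)>0$, take for $\sigma_i^p$ the square of the cubic Taylor polynomial of $\sqrt{f_i^p-\varepsilon\omega}$ at $p$.

Suppose that $\ell_i^p(p)=0$. If $\ell_i^p$ is identically zero, then $f_i^p=\tau s_i^\circ\|z-p\|^2$. Otherwise \eqref{eq:kkt} gives $\nabla\ell_i^p=\sum_j\lambda_j\nabla g_j(p)$, where $\lambda\ge0$ is nonzero and supported on the constraints active at $p$. Then
\[
\ell_i^p=\sum_j\lambda_jg_j+(z-p)^T\Big(\sum_j\lambda_jE_j\Big)(z-p),\qquad \sum_j\lambda_jE_j\succ0.
\]
In both cases, for small $\tau$ there is an $\eta>0$ with $f_i^p-\eta\|z-p\|^2\in\MM$. Write $\omega=\|z-p\|^2\omega_p$. For small $\varepsilon$, Lemma \ref{lem:put} gives $\eta-\varepsilon\omega_p\in\MM$, and so $f_i^p-\varepsilon\omega\in\MM$. There are finitely many pairs $(i,p)$, so \eqref{eq:local} follows.

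\emph{Step 3: interpolation.} By the Chinese remainder theorem, there are polynomials $\chi_p$ with $\chi_p\equiv1$ modulo $\mm_p^4$ and $\chi_p\equiv0$ modulo $\mm_{p'}^4$ for $p'\in T\setminus\{p\}$. Put $\bar y=\sum_p\chi_p\hat y^p$. By \eqref{eq:local},
\[
R_i:=s_i(z,\bar y)-\varepsilon\omega-\sum_{p\in T}\chi_p^2\sigma_i^p\ \in\ \bigcap_{p\in T}\mm_p^4=\prod_{p\in T}\mm_p^4 .
\]
The entries of $v$ generate $\prod_p\mm_p$. So $R_i$ is a finite sum of terms $2\phi ab$, where $\phi\in\R[z]$ and $a,b$ are entries of $v\otimes v$. For $C>\max_\ZZ\phi^2$, Lemma \ref{lem:put} gives
\[
2\phi ab+a^2+Cb^2=(a+\phi b)^2+(C-\phi^2)b^2\in\MM.
\]
Since $\omega^2=\|v\otimes v\|^2$, both $\omega^2-a^2$ and $\omega^2-b^2$ are SOS. Hence $R_i+\Lambda\omega^2\in\MM$ for all $i$ if $\Lambda>0$ is large. Thus
\begin{equation}\label{eq:bar}
s(z,\bar y)=\sigma+\omega(\varepsilon-\Lambda\omega)\mathbf 1\quad\text{for some }\sigma\in\MM^m.
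\end{equation}

\emph{Step 4: correction away from the contact points.} For an integer $K\ge1$ put
\[
q=(1-\omega)^K,\qquad \kappa=\sum_{j=0}^{2K-1}(1-\omega)^j,\qquad \Psi=q^2(\varepsilon-\Lambda\omega)\mathbf 1+\kappa\,s(z,\bar y).
\]
Then $q^2+\kappa\omega=1$, and $q>0$ and $\kappa\ge1$ on $\ZZ$. By \eqref{eq:bar}, every $w\in\R[z]^k$ satisfies
\begin{equation}\label{eq:final}
s(z,\bar y+\omega w)=q^2\sigma+\omega\,(\Psi-Bw).
\end{equation}

We show that, for large $K$, the system $\Psi(z)-Bw>0$ has a solution $w\in\R^k$ for each $z\in\ZZ$. If $s(z,y_z)\ge0$, the choice $w=\kappa(z)(y_z-\bar y(z))$ gives
\[
\Psi(z)-Bw=q^2(\varepsilon-\Lambda\omega)\mathbf 1+\kappa\,s(z,y_z).
\]
This is positive when $\Lambda\omega(z)<\varepsilon$. The remaining points form a compact subset $\ZZ'$ of $\ZZ\setminus T$. By \eqref{eq:strict} and compactness, we can choose $y_z$ with $s(z,y_z)\ge\eta'\mathbf 1$ on $\ZZ'$, where $\eta'>0$ is independent of $z$ and $K$. Since $q\to0$ uniformly on $\ZZ'$ as $K\to\infty$, the assertion follows.

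A solution at $z$ remains a solution near $z$. A partition of unity therefore gives a continuous $w(\cdot)$ with $\Psi-Bw>0$ on $\ZZ$, and the Weierstrass theorem gives a polynomial one. By Lemma \ref{lem:put} and \eqref{eq:final}, all slacks of the rule $\bar y+\omega w$ lie in $\MM$. So (I) holds.
\end{proof}

\noindent\textbf{Exactness for Unrestricted Rules}. We now identify the sets on which (III) is automatic.

\begin{definition}[\textbf{Simple Intersection}]
The set $\ZZ$ is \emph{simple} if, for every $p\in\ZZ$, the cone $N(p)$ is generated by linearly independent vectors.
\end{definition}

A pointed polyhedral cone of dimension at most two has such generators. So $\ZZ$ is simple whenever $J\le2$ or $l\le2$. It is also simple if the active gradients are linearly independent at every point. By Sard's theorem, applied to each subfamily of the $g_j$, this is the case for almost all radii $(r_1,\dots,r_J)$.

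\begin{theorem}[\textbf{Unrestricted Rules and Exact SDP Reformulations}]\label{thm:main}
Let $\ZZ$ be simple.
\begin{itemize}
\item[\rm(a)] We have $\FF=\bigcup_\nu\FF_\nu$. In particular, if $(P_0)$ has a solution, then for all large $\nu$
\[
\min(P_0)=\min\PDR,
\]
and every solution $(x,y(\cdot))$ of \PDR{} solves $(P_0)$.
\item[\rm(b)] There is a $\nu_0$, depending only on $\ZZ$, $B$ and $D$, such that $\FF=\FF_\nu$ for all $\nu\ge\nu_0$ whenever $A$ is constant. In that case, for every $c$, the two problems have the same value and the same optimal first-stage decisions.
\end{itemize}
Conversely, if $\ZZ$ is not simple, there is a feasible instance of $(P_0)$ with constant $A$ for which every \PDR{} is infeasible.
\end{theorem}

\begin{proof}
(a) Let $x\in\FF$ and $p\in\ZZ$. By Proposition \ref{prop:main}, it suffices to find a local affine rule at $p$.

Let $F$ be the face of $\Pi(x)$ that contains $p$ in its relative interior, and let $\hat F=\{(z,y)\in\Omega:z\in F\}$. A linear map sends the relative interior of a convex set onto that of its image. So some point $(p,y_p)$ lies in the relative interior of $\hat F$.

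Extend independent generators $\gamma_1,\dots,\gamma_b$ of $N(p)$ to a basis $\gamma_1,\dots,\gamma_l$ of $\R^l$, and let $t_1,\dots,t_l$ be the dual basis. By \eqref{eq:kkt}, every inequality of $\Pi(x)$ that is active at $p$ has its inner normal in $N(p)$. Hence, for small $\tau>0$, we have $p+\tau t_a\in\Pi(x)$ for $a\le b$ and $p\pm\tau t_a\in\Pi(x)$ for $a>b$. In the latter case both points lie in the face $F$.

Choose $u_a\in\R^k$ such that $(p,y_p)+\tau(t_a,u_a)\in\Omega$. For $a>b$ this point lies in $\hat F$, so a small step from $(p,y_p)$ in the opposite direction also stays in $\hat F$. Therefore each $s_i$ that vanishes at $(p,y_p)$ is nondecreasing along $(t_a,u_a)$ for $a\le b$, and constant along it for $a>b$. Now
\[
z-p=\sum_{a=1}^l\gamma_a^T(z-p)\,t_a,
\]
and the first $b$ coefficients are nonnegative on $\ZZ$. So $y^p(z)=y_p+\sum_a\gamma_a^T(z-p)\,u_a$ is a local affine rule. This proves $\FF=\bigcup_\nu\FF_\nu$. The other assertions follow on applying this to an optimal $x$.

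(b) Let $H$ be the set of $h\in\R^m$ for which $By\le h+Dz$ is solvable for every $z\in\ZZ$. Let $H_\nu\subseteq H$ be the set of those $h$ for which $h+Dz-By(z)\in\MM_\nu^m$ for some PDR of degree at most $2\nu$. By Farkas' lemma, $h\in H$ if and only if
\[
\lambda^Th+\min_{z\in\ZZ}\lambda^TDz\ge0
\]
for each of the finitely many generators $\lambda$ of $\{\lambda\ge0:B^T\lambda=0\}$. Thus $H$ is a nonempty polyhedron with recession cone $\R^m_+ +B\R^k$, and we can write
\[
H=\operatorname{conv}\{h^1,\dots,h^N\}+\R^m_+ +B\R^k.
\]
By (a), some $H_{\nu_0}$ contains $h^1,\dots,h^N$. It is convex and invariant under adding elements of $\R^m_+ +B\R^k$, so it equals $H$. Taking $h=d_0-Ax$ proves (b).

For the converse, suppose that the generators $\gamma_a$ of the extreme rays of some $N(p)$ are dependent. As $N(p)$ is pointed, after positive rescaling we have $\sum_{a\in I}\gamma_a=\sum_{b\in I'}\gamma_b$ for disjoint nonempty sets $I,I'$. Consider the system
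\[
y_{ab}\ge0,\quad \sum_{b'\in I'}y_{ab'}=\gamma_a^T(z-p),\quad \sum_{a'\in I}y_{a'b}=\gamma_b^T(z-p)\qquad(a\in I,\ b\in I').
\]
For each $z\in\ZZ$ this is a balanced transportation problem, so it is feasible.

Suppose that a PDR solves it on $\ZZ$. Then $y_{ab}(p)=0$, so $\nabla y_{ab}(p)\in N(p)$ by \eqref{eq:kkt}. The equations hold as polynomial identities. Differentiating them and using extremality shows that $\nabla y_{ab}(p)$ is a multiple of both $\gamma_a$ and $\gamma_b$. Hence all these gradients vanish, which gives the contradiction $\gamma_a=0$. (This refinement argument goes back to Namioka and Phelps; compare \cite[Lemma 10]{Leclere}.)
\end{proof}

\begin{remark}[\textbf{Curvature is needed}]
Part (a) fails for polygons, by a classical observation on barycentric coordinates. Take a convex quadrilateral with vertices $v_a$ and two opposite sides that are not parallel. Consider the system $y\ge0$, $\sum_ay_a(1,v_a)=(1,z)$. A polynomial $y_a$ must vanish on the line through each side that avoids $v_a$. All four $y_a$ then vanish where the lines through the two opposite sides meet, which contradicts the identity $\sum_ay_a=1$.
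\end{remark}

\section{One Ellipsoid: Sharp Guarantees \& the Level of Exactness}

In this section $J=1$ and $l\ge2$. After an affine change of variables, $g_1=r^2-\|z\|^2$. We write $\FF(r)$ and $\FF_\nu(r)$ to show the radius, and by scaling we take $r=1$ in all proofs. Let $S$ be the unit sphere and $\mu$ its uniform probability measure. By Carath\'eodory's theorem, integration against $\mu$ of polynomials of bounded degree can be replaced by a finite sum with positive weights. We call this a cubature.

The rules below interpolate recourse decisions attached to finitely many points, as in multipolar robust optimization \cite{multipolar}. We first show that the weights need only be constructed on the sphere.

\begin{lemma}\label{lem:sphere}
Let $w_1,\dots,w_N\in\Pi(x)$. Suppose that SOS polynomials $\sigma_a$ of degree at most $2\nu$ satisfy $\sum_a\sigma_a(u)(1,w_a)=(1,u)$ for all $u\in S$. Then $x\in\FF_\nu(1)$.
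\end{lemma}

\begin{proof}
For $f\in\R[z]$, divide $f(z_1+t,z_2,\dots,z_l)$, as a polynomial in $t$, by $t^2+2z_1t-g_1(z)$. Write the remainder as $f^{[0]}(z)+tf^{[1]}(z)$. Its total degree is at most $\deg f$. The map $f\mapsto f^{[0]}$ is linear, fixes affine functions, and satisfies
\[
(f^2)^{[0]}=(f^{[0]})^2+g_1\,(f^{[1]})^2.
\]
If $f$ vanishes on $S$, the remainder has two distinct zeros in $t$ whenever $\|z\|<1$, so $f^{[0]}=0$.

Hence the polynomials $\beta_a=\sigma_a^{[0]}$ lie in $\MM_\nu$ and satisfy $\sum_a\beta_a(z)(1,w_a)=(1,z)$ identically. Choose $y_a$ with $s(w_a,y_a)\ge0$. The rule $y=\sum_a\beta_ay_a$ has slack $\sum_a\beta_a\,s(w_a,y_a)\in\MM_\nu^m$.
\end{proof}

\noindent\textbf{The Loss at a Fixed Level}. Let $G$ be the Gegenbauer polynomial of degree $\nu+1$ for the distribution of $u_1$ under $\mu$, whose density is proportional to $(1-t^2)^{(l-3)/2}$. Let $\rho_\nu\in(0,1)$ be its largest zero. For example, $\rho_1=1/\sqrt l$, and $\rho_\nu=\cos\frac{\pi}{2\nu+2}$ when $l=2$. In general,
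\begin{equation}\label{eq:rho}
1-\rho_\nu\le\frac{l^2}{2\nu^2}.
\end{equation}
To see this, recall that $(1-t^2)G''-(l-1)tG'+\alpha G=0$ with $\alpha=(\nu+1)(\nu+l-1)$. Evaluate this equation and its derivative at $t=1$. If $t_i$ are the zeros of $G$, we obtain
\begin{align*}
\frac1{1-\rho_\nu}&\ge\frac{\sum_i(1-t_i)^{-2}}{\sum_i(1-t_i)^{-1}}
=\frac{G'(1)}{G(1)}-\frac{G''(1)}{G'(1)}\\
&=\frac{\alpha}{l-1}-\frac{\alpha-l+1}{l+1}\ge\frac{2\nu^2}{l^2}.
\end{align*}

We use the standard extremal kernel (see \cite{FF,dKL}). Let $\Phi(t)$ be the multiple of $(G(t)/(t-\rho_\nu))^2$ with $\int\Phi(u_1)\,d\mu=1$. It is the square of a polynomial of degree $\nu$. Orthogonality gives $\int(u_1-\rho_\nu)\Phi(u_1)\,d\mu=0$. By symmetry, for $u\in S$,
\begin{equation}\label{eq:kernel}
\int\Phi(u^Tv)\,d\mu(v)=1,\qquad\int\Phi(u^Tv)\,v\,d\mu(v)=\rho_\nu u.
\end{equation}

\begin{theorem}[\textbf{Sharp Guarantee at Every Level}]\label{thm:radius}
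For every instance and every $\nu\ge1$,
\[
\FF(r/\rho_\nu)\subseteq\FF_\nu(r)\subseteq\FF(r).
\]
For each $\rho>\rho_\nu$, there is an instance with constant $A$ in which some $x\in\FF(r/\rho)$ admits no feasible PDR of degree at most $2\nu$ on the ball of radius $r$.
\end{theorem}

\begin{proof}
Let $x\in\FF(1/\rho_\nu)$. Apply to \eqref{eq:kernel} a cubature with nodes $v_a\in S$ and weights $\mu_a$. Lemma \ref{lem:sphere}, with $w_a=v_a/\rho_\nu$ and $\sigma_a(u)=\mu_a\Phi(u^Tv_a)$, gives $x\in\FF_\nu(1)$.

For sharpness, let $f$ have degree at most $2\nu$ and be nonnegative on $S$, and let $v\in S$. Averaging $f$ over the orthogonal maps that fix $v$ gives, on $S$, a polynomial in $v^Tu$. This polynomial has degree at most $2\nu$ and is nonnegative on $[-1,1]$. Gauss quadrature at the zeros of $G$ has positive weights and is exact in degree $2\nu+1$. Hence
\begin{equation}\label{eq:gauss}
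\int(v^Tu)f(u)\,d\mu(u)\le\rho_\nu\int f\,d\mu.
\end{equation}

Choose $\beta\in(\rho_\nu/\rho,1)$ and points $v_1,\dots,v_N\in S$ whose convex hull contains the ball of radius $\beta$ about the origin. Consider the problem
\begin{equation}\label{eq:hard}
\min\ x\quad\text{s.t.}\quad y(z)\ge0,\quad\sum_ay_a(z)v_a=z,\quad\sum_ay_a(z)\le x\quad\forall z\in\ZZ.
\end{equation}
The point $x=1/(\beta\rho)<1/\rho_\nu$ lies in $\FF(1/\rho)$. On the other hand, suppose that a PDR of degree at most $2\nu$ is feasible for $x$ on the unit ball. Then \eqref{eq:gauss} gives the contradiction
\[
1=\int u^Tu\,d\mu=\sum_a\int(v_a^Tu)\,y_a(u)\,d\mu\le\rho_\nu x<1.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Affine versus quadratic rules}]
An affine $f\ge0$ on $S$ has the form $f_0+b^Tu$ with $\|b\|\le f_0$, so it satisfies \eqref{eq:gauss} with $1/l$ in place of $\rho_\nu$. In \eqref{eq:hard} with $r=1$, affine rules therefore cost at least $l$, while the SDP of \cite{WJL} has value at most $\sqrt l/\beta$. So the advantage of QDRs observed numerically in \cite{WJL} can approach a factor $\sqrt l$.
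\end{remark}

\noindent\textbf{A Bound on the Level of Exactness}. We need a quantitative substitute for Lemma \ref{lem:put}. The following is a cone-valued form of the kernel inversion argument of \cite{FF}.

\begin{lemma}\label{lem:cone}
Let $\KK$ be a convex cone in a finite-dimensional normed space, and let $f$ be a polynomial mapping into that space, of degree at most $e\ge1$. Let $0<\eta\le R$. Suppose that, for all $u\in S$, we have $\|f(u)\|\le R$ and the closed ball of radius $\eta$ about $f(u)$ lies in $\KK$. If $\nu\ge4elR/\eta$, then $f$ agrees on $S$ with a finite sum $\sum_aq_a^2\zeta_a$, where $\deg q_a\le\nu$ and $\zeta_a\in\KK$.
\end{lemma}

\begin{proof}
Let $V$ be the space of restrictions to $S$ of polynomial mappings of degree at most $e$, with the supremum norm. By the Funk--Hecke formula, the operator $\TT h(u)=\int\Phi(u^Tv)h(v)\,d\mu(v)$ maps $V$ into itself.

Bernstein's inequality on great circles gives $\|h(u)-h(v)\|\le2e\|h\|\,\|u-v\|$ for $h\in V$. By the Cauchy--Schwarz inequality, \eqref{eq:kernel} and \eqref{eq:rho},
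\[
\int\Phi(u^Tv)\|u-v\|\,d\mu(v)\le\sqrt{2(1-\rho_\nu)}\le l/\nu.
\]
So $\|\TT-I\|\le2el/\nu\le\eta/(2R)\le1/2$. Thus $h=\TT^{-1}f$ exists and $\|h-f\|\le\eta$. It follows that $h$ takes its values in $\KK$. Now apply a cubature to $f=\TT h$.
\end{proof}

\begin{theorem}[\textbf{Polynomial Bound on the Level}]\label{thm:degree}
There is an absolute constant $C$ with the following property. Let $x\in\FF(r)$ and $\delta\in(0,1]$. Suppose that distinct outer unit facet normals of $\Pi(x)$ are at distance at least $\delta$. Then $x\in\FF_\nu(r)$ for all $\nu\ge(2l/\delta)^C$.
\end{theorem}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by an absolute power of $2l/\delta$. Enlarge the set of facet normals to a maximal $\delta$-separated set $\NN\subset S$. A volume comparison gives $|\NN|\le(3/\delta)^l$. Put
\[
\KK=\{(t,w)\in\R\times\R^l:a^Tw\le t\ \ \forall a\in\NN\},\quad \mathbf e=(1,0),\quad \Delta_a=\|u-a\|^2.
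\]
The cone $\KK$ contains the ball of radius $1/2$ about $\mathbf e$. By maximality of $\NN$, we have $t\ge\|w\|/2$ on $\KK$. As $\Pi(x)$ contains the unit ball, every nonzero element of $\KK$ is a positive multiple of some $(1,w)$ with $w\in\Pi(x)$.

Write $f\sqsupseteq f'$ if $f-f'$ agrees on $S$ with a finite sum of terms $q^2\zeta$, where $\zeta\in\KK$ and $q$ has moderate degree. This relation is preserved by sums and by multiplication with SOS polynomials of moderate degree. By Lemma \ref{lem:sphere}, it suffices to prove $(1,u)\sqsupseteq0$.

If $f$ has moderate degree and $\|f\|\le R$ on $S$, then Lemma \ref{lem:cone} applied to $f+4R\mathbf e$ gives
\begin{equation}\label{eq:unit}
f\sqsupseteq-4R\,\mathbf e.
\end{equation}

\emph{Step 1: interpolating polynomials.} Let
\[
\psi_a(u)=\Big(\frac{1+a^Tu}{2}\Big)^{e},\qquad e=\lceil16\delta^{-2}\log(2|\NN|)\rceil.
\]
The degree $e$ is moderate. On $S$ we have $\psi_a=(1-\Delta_a/4)^e$, which is at most $1/(2|\NN|)$ unless $\|u-a\|<\delta/2$. For each $u$, the latter happens for at most one $a$. So $\sum_a\psi_a\le3/2$ on $S$, and by convexity on the unit ball.

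The matrix $\Gamma=(\psi_a(b))_{a,b\in\NN}$ has unit diagonal and off-diagonal column sums at most $1/2$. Hence the polynomials $(p_a)=\Gamma^{-1}(\psi_a)$ satisfy $\sum_a|p_a|\le3$ on the unit ball. Also $p_a(a)=1$, and $p_a(b)=0$ for $b\in\NN\setminus\{a\}$. Define
\[
p_0=1-\sum_{a\in\NN}p_a^4,\qquad v=\big(p_0,\ (p_a\cdot(u-a))_{a\in\NN}\big),
\]
and let $\omega=\|v\|^2=p_0^2+\sum_{a\in\NN}p_a^2\Delta_a$. Then $v$ vanishes on $\NN$, and $\omega\le c_0:=10^4$ on the unit ball.

We have $v(u)=V_a(u)(u-a)$, where $V_a(u)=\int_0^1v'(a+t(u-a))\,dt$. Kellogg's inequality \cite{Kellogg} states that $\max\|\nabla f\|\le(\deg f)^2\max|f|$, with both maxima over the unit ball. Applied to the linear functionals of $v$, it shows that the operator norm of $V_a$ is moderate on $S$.

Choose a moderate $L\ge1$ with $V_a^TV_a\preceq(L/2)I$ on $S$ for all $a$. Apply Lemma \ref{lem:cone} to $LI-V_a^TV_a$, with the positive semidefinite cone and the operator norm. Multiplying by $u-a$ on both sides, we find that
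\begin{equation}\label{eq:lip}
L\Delta_a-\omega\ \text{ agrees on $S$ with an SOS of moderate degree.}
\end{equation}

\emph{Step 2: a certificate at each $a\in\NN$.} Let $t_1,\dots,t_{2l-2}$ be an orthonormal basis of $a^\perp$ together with its negatives. The vectors $\zeta_j=(1,a+\delta t_j/2)$ lie in $\KK$, because for $b\in\NN$
\[
b^T(a+\delta t_j/2)\le1-\|b-a\|^2/2+\delta\|b-a\|/2\le1.
\]
Put $\xi_j=\big(a+\frac{2l-2}{\delta}t_j\big)^T(u-a)$. Then $(2l/\delta)^2\Delta_a-\xi_j^2$ is SOS, and hence so is $(2l/\delta)^4\Delta_a^2-\xi_j^4$. On $S$,
\[
(1,u)-\tfrac12\Delta_a\mathbf e=(a^Tu,u)=\frac1{2l-2}\sum_j(1+\xi_j)\zeta_j.
\]
We also have the identity
\[
1+\xi=\Big(1+\frac\xi2-\frac{\xi^2}8+\frac{\xi^3}{16}\Big)^2+\xi^4P(\xi),\qquad P(\xi)=-\frac{20-4\xi+\xi^2}{256}.
\]
Applying \eqref{eq:unit} to $P(\xi_j)\zeta_j$, we obtain a moderate $\lambda>0$, independent of $a$, such that
\begin{equation}\label{eq:chart}
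(1,u)\sqsupseteq\big(\tfrac12\Delta_a-\lambda\Delta_a^2\big)\mathbf e.
\end{equation}

\emph{Step 3: combining the certificates.} The polynomial $Q=1+p_0+\dots+p_0^4$ is SOS, since $1+t+\dots+t^4>0$ on $\R$. Moreover,
\[
1=p_0^5+\sum_{a\in\NN}Qp_a^4.
\]
Multiply \eqref{eq:chart} by $Qp_a^4$, use \eqref{eq:lip}, and sum over $a$. Then add the relation $p_0^5(1,u)\sqsupseteq-c_1p_0^4\,\mathbf e$, which holds with an absolute constant $c_1$ by \eqref{eq:unit}. Both $\omega^2-\sum_ap_a^4\Delta_a^2$ and $\omega^2-p_0^4$ are SOS, so we get
\begin{equation}\label{eq:phi}
(1,u)\sqsupseteq\omega\varphi\,\mathbf e,\qquad\varphi=\frac{1-p_0^5}{2L}-(\lambda Q+c_1)\,\omega.
\end{equation}
On $S$ we have $p_0^2\le\omega\le c_0$. Hence $|\varphi|$ is moderate there, and $\varphi\ge1/(2L)-\Lambda\omega$ for a moderate $\Lambda\ge1$.

\emph{Step 4: the global correction.} Let $K=\lceil2c_0\Lambda L\rceil$, and define the polynomials
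\[
q=(1-\omega/c_0)^K,\qquad\kappa=(1-q^2)/\omega,\qquad h=q^2\varphi\,\mathbf e+\kappa\,(1,u).
\]
Expanding $\kappa$ as a geometric sum gives $2Kq^2/c_0\le\kappa\le2K/c_0$ on $S$. As $\kappa\omega\le1$, it follows that $q^2\omega\le c_0/(2K)$.

By \eqref{eq:lip}, $1-a^Tu=\Delta_a/2\ge\omega/(2L)$ on $S$ for all $a\in\NN$. That is, $(1,u)-\frac{\omega}{2L}\mathbf e\in\KK$. Moreover,
\[
q^2\varphi+\frac{\kappa\omega}{2L}\ge\frac1{2L}-\Lambda q^2\omega\ge\frac1{4L}.
\]
So $h(u)-\mathbf e/(4L)\in\KK$, and $\KK$ contains the ball of radius $1/(8L)$ about $h(u)$ for every $u\in S$. The degree and the norm of $h$ are moderate, so Lemma \ref{lem:cone} gives $h\sqsupseteq0$. Together with \eqref{eq:phi}, this yields
\[
(1,u)=q^2\big[(1,u)-\omega\varphi\,\mathbf e\big]+\omega h\sqsupseteq0.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{A power of $1/\delta$ is necessary}]
In \eqref{eq:hard} with $l=2$ and $r=1$, let the $v_a$ form a regular $N$-gon, $N\ge6$. The optimal decision is $x=1/\cos(\pi/N)$, and $\delta=2\sin(\pi/N)$. By the proof of Theorem \ref{thm:radius}, $x\in\FF_\nu$ forces $\cos\frac{\pi}{2\nu+2}\ge\cos\frac\pi N$. Thus $\nu\ge N/2-1$, which is of order $1/\delta$.
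\end{remark}

\section{Adjustable Objectives \& the Lot-Sizing Problem}

Let $(\overline P_0)$ be the problem obtained from $(P_0)$ by changing the objective to $c^Tx+\sup_{z\in\ZZ}w^Ty(z)$, where $w\in\R^k$. Its SDP of level $\nu$ minimizes $c^Tx+\tau$ subject to the constraints of \PDR{} and $\tau-w^Ty(z)\in\MM_\nu$.

\begin{corollary}
Let $\ZZ$ be simple, and suppose that $(\overline P_0)$ has a solution. Then, for all large $\nu$, the SDP of level $\nu$ attains the value $\min(\overline P_0)$, and each of its solutions solves $(\overline P_0)$.
\end{corollary}

\begin{proof}
Treat $\tau$ as a first-stage variable, add the row $w^Ty(z)\le\tau$, and apply Theorem \ref{thm:main}.
\end{proof}

We now turn to the lot-sizing problem used in the experiments of \cite{WJL}. There are $l\ge2$ stores, with stocks $x_i\in[0,\bar x]$, demands $z_i$, and shipments $y_{ij}$ at unit costs $t_{ij}$:
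\begin{align*}
\text{(LS)}\qquad\min_{x,\,y(\cdot)}\quad&c^Tx+\sup_{\|z\|\le r}\sum_{i,j}t_{ij}y_{ij}(z)\\
\text{s.t.}\quad&x_i+\sum_j\big(y_{ji}(z)-y_{ij}(z)\big)\ge z_i,\quad y(z)\ge0\qquad\forall i,\ \forall\,\|z\|\le r.
\end{align*}
Only the right-hand side is uncertain, so Theorem \ref{thm:main}(b) gives an exact SDP reformulation for any costs. For integer costs we can bound its level.

\begin{corollary}
Let the $t_{ij}$ be integers in $[0,W]$, where $W\ge1$. For $\nu\ge(2l^2W^2)^C$ and all $c$, $\bar x$ and $r$, the SDP of level $\nu$ has the same value and the same optimal stocks as \textup{(LS)}.
\end{corollary}

\begin{proof}
Let $(x,\tau)$ be feasible for the epigraph form of (LS). The dual of the shipment problem maximizes $\pi^T(z-x)$ over
\[
\{\pi\ge0:\pi_j-\pi_i\le t_{ij}\ \ \forall i,j\}.
\]
The recession cone of this polyhedron is generated by $\mathbf 1$. Its vertices are integral, by total unimodularity. Each vertex has a zero entry, since otherwise it could be moved in both directions along $\mathbf 1$. So its entries lie in $[0,W]$.

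By duality, $\Pi(x,\tau)$ is defined by $\mathbf 1^T(z-x)\le0$ and the inequalities $\pi^T(z-x)\le\tau$ for the vertices $\pi$. Its facet normals are therefore multiples of vectors in $\{0,\dots,\lfloor W\rfloor\}^l$. Two nonparallel such vectors satisfy $\|\pi\|^2\|\pi'\|^2-(\pi^T\pi')^2\ge1$, so the sine of their angle is at least $1/(lW^2)$. Theorem \ref{thm:degree} now applies with $\delta=1/(lW^2)$.
\end{proof}

\section{Conclusion and Outlook}

We have shown that the SDP for quadratic rules is the first level of a hierarchy that solves the fully adjustable problem at a finite level, and that this holds precisely on simple intersections of ellipsoids. For one ellipsoid we found the exact worst-case loss at every level and a polynomial bound on the level of exactness.

The exact SDP can be exponentially large, as is to be expected for an NP-hard problem. We also do not claim that a fixed level captures all rules of its degree, apart from the case $\nu=J=1$ of \cite{WJL}. It remains open to find the best exponent in Theorem \ref{thm:degree} and to bound the level of exactness for several ellipsoids.

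\begin{thebibliography}{99}
\bibitem{multipolar} W. Ben-Ameur, A. Ouorou, G. Wang, M. \.Zotkiewicz, Multipolar robust optimization, EURO J. Comput. Optim. 6 (2018).
\bibitem{BEN} A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, 2009.
\bibitem{BGGN} A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Math. Program. 99 (2004).
\bibitem{BIP} D. Bertsimas, D. A. Iancu, P. A. Parrilo, A hierarchy of near-optimal policies for multistage adaptive optimization, IEEE Trans. Automat. Control 56 (2011).
\bibitem{dKL} E. de Klerk, M. Laurent, Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere, Math. Program. 193 (2022).
\bibitem{DCJL} N. D. Dizon, B. I. Caldwell, V. Jeyakumar, G. Li, Interwoven SDP in primal-dual proximal splitting methods for adjustable robust convex optimisation with SOS-convex polynomial constraints, arXiv:2602.14624 (2026).
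\bibitem{FF} K. Fang, H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. 190 (2021).
\bibitem{Kellogg} O. D. Kellogg, On bounded polynomials in several variables, Math. Z. 27 (1928).
\bibitem{Leclere} V. Lecl\`ere, When is affine recourse universally exact in two-stage robust linear programs?, arXiv:2612.13389 (2026).
\bibitem{Marshall} M. Marshall, Representations of non-negative polynomials having finitely many zeros, Ann. Fac. Sci. Toulouse Math. 15 (2006).
\bibitem{Minoux} M. Minoux, Two-stage robust LP with ellipsoidal right-hand side uncertainty is NP-hard, Optim. Lett. 6 (2012).
\bibitem{Nie} J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014).
\bibitem{Putinar} M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993).
\bibitem{Scheiderer} C. Scheiderer, Distinguished representations of non-negative polynomials, J. Algebra 289 (2005).
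\bibitem{WJL} D. Woolnough, V. Jeyakumar, G. Li, Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules, Optim. Lett. 15 (2021); arXiv:2002.05223.
\bibitem{XB} G. Xu, S. Burer, A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides, arXiv:1609.07402.
\bibitem{XH} G. Xu, G. A. Hanasusanto, Improved decision rule approximations for multi-stage robust optimization via copositive programming, arXiv:1808.06231.
\bibitem{ZHS} J. Zhen, D. den Hertog, M. Sim, Adjustable robust optimization via Fourier--Motzkin elimination, Oper. Res. 66 (2018).
\end{thebibliography}
\end{document}
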